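\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Deep Network Approximation via Iterated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the approximation theorem behind the Neural Energy Descent (NED) method of Hao, Wang, Xu, and Yang. Networks of width $N$ and depth $L$ with ReLU and squared ReLU activations approximate a time-dependent function in $\WW^{n,p}((0,1)^d)$ with $\WW^{s,p}$-error $O((NL)^{-(n-s)/d})$, and their parameters are as smooth in time as the target. We prove one first-order estimate for an explicit averaging operator $A$ and then use $I-(I-A)^{n-s}$. No extension theorem, Taylor polynomial, Bramble--Hilbert lemma, or spline approximation theorem is needed. The width--depth part of the original theorem follows for all parameters. Its fixed-depth part follows as printed for all $s\le128$, and we show that it is false as printed for $s=129$. We prove that part for all parameters with a corrected depth, logarithmic in $n$ and $d$.
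\end{abstract}

\section{Introduction}

Neural networks are widely used as trial functions for partial differential equations (PDEs). When an evolution equation is discretized in space by a network, its solution is replaced by a curve $\theta(t)$ of parameters. An approximation theory for such a scheme has to control spatial derivatives, and it has to produce a curve that can be differentiated in $t$. Hao, Wang, Xu, and Yang state a theorem of this kind to justify their NED method \cite[Theorem 3.6]{NED}, along with a more elementary companion for continuous functions \cite[Theorem 3.4]{NED}.

Several routes to Sobolev error bounds for networks are available. The most common one goes back to Yarotsky \cite{Y17} and is followed in \cite{GKP,GR,NED,LY}. One extends the target beyond the cube, approximates it by local polynomials using the Bramble--Hilbert lemma, glues these with a partition of unity, and assembles multiplication networks. A second route represents global polynomials exactly \cite{LTY,SJLH}. It relies on polynomial approximation theorems, and the depth grows with the accuracy. A third route, the closest to ours, uses tensor-product splines. It appears in the work of Mhaskar \cite{Mh}, and Belomestny, Naumov, Puchkin, and Samsonov \cite{BNPS} use it for simultaneous approximation in H\"older norms. They start from a high-order spline approximation theorem, and they also obtain bounded weights, which we do not attempt. Faster rates are known when the parameters need not depend continuously on the target \cite{Y18,YWYX,YH}.

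The first three routes all rest on a high-order approximation theorem. This paper replaces that ingredient by the fact that a local average of a function is close to the function. Apart from integration by parts and Minkowski's inequality, the proof uses only identities for B-splines that follow from their definition by induction. The approximant is a linear combination of functions computed by repeated squaring, so one construction gives both parts of the theorem and the regularity in time.

The individual devices are classical. Our averaging operator is a variant of the integral Schoenberg spline operator \cite{Sch,Mu}. The iteration $I-(I-A)^r$ was used for Bernstein polynomials by Micchelli \cite{Mi} and, as a truncated Neumann series, for splines by Chui and Diamond \cite{CD}. A different reduction of spline estimates to first order, in $L^2$, is given in \cite{SMS}. Truncated powers and polarization are standard tools for building networks \cite{Mh,HX}, and our arrangement of subnetworks in rows and columns is the one in \cite{NED}. The contribution here is the short argument obtained by combining them. In particular, a choice of two slightly different meshes lets the first-order estimate hold for every derivative, up to the boundary, with no separate boundary analysis.

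Two corrections to \cite{NED} are needed. First, its partition of unity has kinks, so the glued approximant need not belong to $\WW^{s,p}$ when $s\ge2$. The proof below covers every $s$. Second, the depth printed in part (i) of its Theorem 3.6 is too small for very large $s$, whatever the width. Section~\ref{sec:app} gives the counterexample and the exact relation between the two statements.

Section~\ref{sec:method} describes the construction, Section~\ref{sec:app} states the results, and Section~\ref{sec:con} concludes. Complete proofs are given in the appendices.

\section{Main Methodology}\label{sec:method}

Write $\Omega=(0,1)^d$ and $z_+=\max\{z,0\}$. The cardinal B-splines are
\[
B_0=\one_{[0,1)},\qquad B_{j+1}(z)=\int_0^1B_j(z-u)\,du .
\]
Fix integers $M>q\ge1$ and put $K=M-q$. For $k\in\{0,\dots,M-1\}^d$, let $\bar g_k$ be the mean of $g\in L^1(\Omega)$ over the cell $Q_k=(k+\Omega)/M$. Our averaging operator is
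\begin{equation}\label{eq:A}
Ag(x)=\sum_{k\in\{0,\dots,M-1\}^d}\bar g_k\prod_{i=1}^dB_q(k_i+1-Kx_i),\qquad x\in\Omega .
\end{equation}
The splines have mesh $1/K$ and the cells have mesh $1/M$. There is thus exactly one cell inside $\Omega$ for each spline that meets $\Omega$, and $g$ never has to be extended.

We will see that $D^\alpha Ag$ is a local average of $D^\alpha g$, up to a factor $1-O(1/M)$. Hence $I-A$ gains a factor $1/M$ at the cost of one derivative. Applying it $r$ times gains $M^{-r}$ at the cost of $r$ derivatives. The approximant is therefore $Tg$, where
\begin{equation}\label{eq:T}
T=I-(I-A)^r=A\sum_{i=0}^{r-1}(I-A)^i=\sum_{i=0}^{r-1}(I-A)^iA .
\end{equation}
The factor $A$ on the left shows that $Tg$ is a spline, which a network computes exactly. The factor $A$ on the right shows that $Tg$ depends on $g$ only through the means $\bar g_k$, which gives the regularity in time.

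\section{Deep Network Approximation Theory for NED}\label{sec:app}

We first fix the classes of networks and targets. Throughout, $d\ge1$ and $m\ge0$ are integers, $1\le p\le\infty$, and $\Omega_t=[0,\infty)$.

\begin{definition}
A fully connected network $\Phi(x;\theta)$ alternates affine maps with layers of scalar activations, beginning and ending with an affine map. It has width $N$ and depth $L$ if it has at most $L$ hidden layers, each with at most $N$ neurons. It is a $\sigma_1$-NN if every activation is $z_+$. It is a $\sigma_2$-NN if every activation is $az_++bz_+^2$, where $a$ and $b$ may depend on the neuron.
\end{definition}

\begin{definition}\label{def:space}
We write $f\in C^0(\overline\Omega)\times C^m(\Omega_t)$ if $f(x,t)$ is continuous in $x$ for each $t$ and $C^m$ in $t$ for each $x$. We write $f\in\WW^{n,p}(\Omega)\times C^m(\Omega_t)$ if $f(\cdot,t)\in\WW^{n,p}(\Omega)$ for each $t$ and $t\mapsto\int_Qf(x,t)\,dx$ is $C^m$ for each cube $Q\subseteq\Omega$.
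\end{definition}

The product notation is not defined in \cite{NED}, where regularity in time is obtained by differentiating under an integral sign. Our second class contains $C^m(\Omega_t;\WW^{n,p}(\Omega))$. It also contains every family in $\WW^{n,p}(\Omega)$ that is pointwise $C^m$ in $t$ with the time derivatives of orders $0,\dots,m$ dominated, locally in $t$, by an integrable function of $x$.

We begin with the companion result for ReLU networks. Let $\omega_g(\rho)$ be the supremum of $|g(x)-g(y)|$ over $x,y\in\overline\Omega$ with $\|x-y\|_2\le\rho$.

\begin{theorem}\label{thm:relu}
Let $f\in C^0(\overline\Omega)\times C^m(\Omega_t)$, let $N\ge d+3$ and $L\ge d$ be integers, and put $M=\big\lfloor((N-d-2)\lfloor L/d\rfloor)^{1/d}\big\rfloor$. There is a $\sigma_1$-NN of width $N$ and depth $L$, with $\theta\in C^m(\Omega_t)$, such that for every $t$
\[
\|\Phi(\cdot;\theta(t))-f(\cdot,t)\|_{L^p(\Omega)}\le2d\,\omega_{f(\cdot,t)}(1/M).
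\]
\end{theorem}

This contains \cite[Theorem 3.4]{NED}. That result assumes $N\ge2d+14$ and $L\ge d^2-d+1$, has $3d$ in place of $2d$, and has the smaller number $\big(\lfloor\frac{N-2-2d}{12}\rfloor\lfloor\frac{L}{d^2-d+1}\rfloor\big)^{1/d}-1$ in place of $M$.

The main theorem concerns Sobolev norms.

\begin{theorem}\label{thm:main}
Let $0\le s<n$ be integers, and put
\[
r=n-s,\qquad\delta=\lceil\log_2d\rceil+\lceil\log_2\max\{n-1,2\}\rceil .
\]
There is a constant $C=C(n,d)$ such that the following hold for every $f\in\WW^{n,p}(\Omega)\times C^m(\Omega_t)$.
\begin{enumerate}[label=(\roman*)]
\item For any $\varepsilon>0$ and $0\le F<\infty$, there is a $\sigma_2$-NN $\Phi_1$ of depth $\delta$ and width $d+2+(CF/\varepsilon)^{d/r}$ such that
\[
\|\Phi_1(\cdot;\theta_1(t))-f(\cdot,t)\|_{\WW^{s,p}(\Omega)}\le\varepsilon\qquad\text{whenever }\|f(\cdot,t)\|_{\WW^{n,p}(\Omega)}\le F .
\]
\item For any integers $N\ge2d+2$ and $L\ge\delta$, there is a $\sigma_2$-NN $\Phi_2$ of width $N$ and depth $L$ such that
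\[
\|\Phi_2(\cdot;\theta_2(t))-f(\cdot,t)\|_{\WW^{s,p}(\Omega)}\le\frac{C\,\|f(\cdot,t)\|_{\WW^{n,p}(\Omega)}}{(NL)^{r/d}}\qquad\text{for every }t .
\]
\end{enumerate}
In both cases the architecture is independent of $t$, and $\theta_1,\theta_2\in C^m(\Omega_t)$.
\end{theorem}

Part (ii) contains \cite[Theorem 3.6(ii)]{NED} for all parameters. The hypotheses there are $N\ge2d+6$ and $L\ge2nd^r$, and we have $\delta\le d-1+n\le2nd^r$.

In \cite[Theorem 3.6(i)]{NED}, the width and depth are
\[
2d+2+4\big(C_s\|f\|_{\WW^{n,p}}/\varepsilon+2^r\big)^{d/r}\qquad\text{and}\qquad L_0=1+(4+2r)d^r .
\]
With $F=\|f\|_{\WW^{n,p}}$ and $C_s=C$, our width is always smaller, whether this norm is taken at a given time or as a supremum over time. The printed statement therefore follows whenever $\delta\le L_0$. Since $L_0-\lceil\log_2d\rceil\ge5+2r$ and $127+r\le2^{5+2r}$, this covers \emph{all $s\le128$, for every $n$, $d$, and $p$}. The next result shows that $128$ cannot be increased.

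\begin{proposition}\label{prop:lower}
Let $s>2^L$ and $f(x)=x_1^s/s!$. Every $\sigma_2$-NN $\Phi\in\WW^{s,p}(\Omega)$ of depth $L$, of any width, satisfies $\|\Phi-f\|_{\WW^{s,p}(\Omega)}\ge1$.
\end{proposition}

Thus the printed part (i) is false whenever $s>2^{L_0}$, for example when $d=1$, $n=130$, and $s=129$, where $L_0=7$. For $s=n-1\ge2$, our depth $\delta$ exceeds the least possible depth by at most $\lceil\log_2d\rceil$, so it is optimal for $d=1$. In the remaining range, where $\delta>L_0$ but $s\le2^{L_0}$, we prove part (i) with depth $\delta$ and do not decide whether $L_0$ would suffice.

Since the construction is linear, it also gives the residual bound used for NED.

\begin{corollary}
Let $f\in C^1(\Omega_t;\WW^{n,p}(\Omega))$, and let $\mathcal L=\sum_{|\alpha|\le s}a_\alpha D^\alpha$ with $|a_\alpha|\le\beta$. The network constructed for Theorem~\ref{thm:main}(ii) satisfies, for every $t$,
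\[
\|(\partial_t+\mathcal L)(\Phi_2-f)\|_{L^p(\Omega)}\le C(n,d,\beta)\,\frac{\|\partial_tf\|_{\WW^{n,p}(\Omega)}+\|f\|_{\WW^{n,p}(\Omega)}}{(NL)^{r/d}} .
\]
\end{corollary}

\begin{proof}
The network is $\Phi_2=Tf$, where $T$ is a bounded linear operator on $L^1(\Omega)$ of finite rank, independent of $f$ and $t$. Hence $\partial_t\Phi_2=T\partial_tf$. Apply the error bound to $f$ and to $\partial_tf$.
\end{proof}

\section{Conclusion}\label{sec:con}

The Sobolev approximation theorem for NED follows from a single first-order averaging estimate, applied $n-s$ times. The same construction gives the fixed-depth bound, the width--depth rate, and the smoothness of the parameters. It is an existence argument: truncated powers form a badly conditioned basis, and we have not optimized the constants or the size of the weights. The least depth in Theorem~\ref{thm:main}(i) for general $d$, $n$, and $s$ remains to be determined.

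\appendix

\section{Notations and Definitions}

\subsection{Deep Neural Networks}

A \emph{block} is a network with scalar output in which every neuron may read the input $x$ as well as the preceding layer. We need one fact about assembling blocks.

\begin{lemma}\label{lem:pack}
Let $\psi_1,\dots,\psi_J$ be blocks of width $w$ and depth $\ell\ge1$, and let $a,b$ be positive integers with $J\le ab$. On $[0,1]^d$, the function $\sum_jc_j\psi_j$ is a network of width $d+2+aw$ and depth $b\ell$ whose parameters are affine functions of $(c_j)$. All neurons outside the blocks are ReLUs.
\end{lemma}

\begin{proof}
In each layer, $d$ neurons carry the inputs $x_i=(x_i)_+$, and two neurons carry a running sum $S=S_+-(-S)_+$, initially zero. Divide the layers into $b$ consecutive groups of $\ell$, and run at most $a$ blocks side by side in each group. The affine map that follows a group adds its terms $c_j\psi_j$ to $S$. The final value of $S$ is the output.
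\end{proof}

\subsection{Sobolev Spaces}

The norm $\|g\|_{\WW^{j,p}}$ is the $\ell^p$-norm of the numbers $\|D^\alpha g\|_{L^p(\Omega)}$, $|\alpha|\le j$, where $D^\alpha$ is the weak derivative. It is equivalent to their sum, with constants depending only on $j$ and $d$.

Let $v\in\WW^{1,p}(\Omega)$ and $z\in\R^d$. Since $\Omega$ is convex, $v(x+z)-v(x)=\int_0^1z\cdot\nabla v(x+\tau z)\,d\tau$ for almost every $x\in\Omega\cap(\Omega-z)$. This is clear for smooth $v$ and follows in general by mollification. Minkowski's inequality gives
\begin{equation}\label{eq:shift}
\|v(\cdot+z)-v\|_{L^p(\Omega\cap(\Omega-z))}\le\|z\|_\infty\sum_{i=1}^d\|D_iv\|_{L^p(\Omega)} .
\end{equation}

\section{Deep Network Approximation in the Sobolev Space}

Let $q$ and $\nu$ be the least powers of two with $q\ge\max\{n-1,2\}$ and $\nu\ge d$. Then $\delta=\log_2q+\log_2\nu$.

\subsection{Preliminaries for Spline Averages}

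By induction from the definition, $B_j$ is nonnegative, vanishes outside $[0,j+1)$, has integral $1$, and satisfies $\sum_{k\in\Z}B_j(z+k)=1$. In particular, $B_j\le1$. For $j\ge1$ it is Lipschitz, and
\begin{equation}\label{eq:B}
B_j'(z)=B_{j-1}(z)-B_{j-1}(z-1)\ \text{ a.e.},\qquad
B_j(z)=\frac1{j!}\sum_{i=0}^{j+1}(-1)^i\binom{j+1}{i}(z-i)_+^j .
\end{equation}
The first identity is the derivative of the definition, and the second follows by integrating the first inductively.

The next lemma contains all the analysis in the proof.

\begin{lemma}\label{lem:one}
There is $C_0=C_0(n,d)$ such that, for $M>q$, $0\le j\le n-1$, and $g\in\WW^{j+1,p}(\Omega)$, the operator \eqref{eq:A} satisfies
\[
\|g-Ag\|_{\WW^{j,p}}\le\frac{C_0}{M}\,\|g\|_{\WW^{j+1,p}} .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Averaging kernels).} For $a\in\{0,\dots,q\}$, $x\in(0,1)$, and $y\in\R$, put
\[
\kappa_a(x,y)=M\sum_{k\in\Z}B_{q-a}(k+1-Kx)\,B_a(My-k).
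\]
Then $0\le\kappa_a\le M$ and $\int_\R\kappa_a(x,y)\,dy=1$. A nonzero term requires
\[
0\le k+1-Kx<q-a+1,\qquad0\le My-k<a+1 .
\]
Since $0<Kx<M-q$, the first condition gives $0\le k\le M-a-1$, and the second then gives $y\in[0,1]$. Adding the two conditions and using $Mx=Kx+qx$ gives $|y-x|\le(q+1)/M$. So $\kappa_a(x,\cdot)$ is a probability density on $[0,1]$ supported within $(q+1)/M$ of $x$.

For $\alpha\in\{0,\dots,q\}^d$ and $x\in\Omega$, define
\[
A_\alpha v(x)=\int_\Omega v(y)\prod_{i=1}^d\kappa_{\alpha_i}(x_i,y_i)\,dy ,
\]
so that $A_0=A$. The properties of the kernels give
\[
|A_\alpha v(x)-v(x)|\le M^d\int_{\|z\|_\infty\le(q+1)/M,\ x+z\in\Omega}|v(x+z)-v(x)|\,dz .
\]
For $v\in\WW^{1,p}(\Omega)$, Minkowski's inequality and \eqref{eq:shift} therefore yield
\begin{equation}\label{eq:avg}
\|A_\alpha v-v\|_{L^p}\le(2q+2)^d\,\frac{q+1}{M}\sum_{i=1}^d\|D_iv\|_{L^p} .
\end{equation}

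\textbf{Step 2 (Derivatives).} For $a<q$, the first identity in \eqref{eq:B} and a shift of the index $k$ give, almost everywhere,
\[
\partial_x\kappa_a(x,y)=-KM\sum_{k\in\Z}B_{q-a-1}(k+1-Kx)\big[B_a(My-k)-B_a(My-k-1)\big]=-\frac KM\,\partial_y\kappa_{a+1}(x,y).
\]
The function $\kappa_{a+1}(x,\cdot)$ is Lipschitz on $\R$ and vanishes outside $[0,1]$, so integration by parts produces no boundary term. Hence $D_iA_\alpha v=\frac KM A_{\alpha+e_i}D_iv$ whenever $\alpha_i<q$ and $v\in\WW^{1,p}(\Omega)$, where $e_i$ is the $i$-th unit vector.

Now let $|\alpha|\le j$, so that $|\alpha|\le q$. Put $v=D^\alpha g$ and $\lambda=(1-q/M)^{|\alpha|}$. Repeating the last identity gives $D^\alpha Ag=\lambda A_\alpha v$, and therefore
\[
D^\alpha(g-Ag)=(1-\lambda)v+\lambda(v-A_\alpha v).
\]
Here $0\le\lambda\le1$ and $1-\lambda\le q^2/M$. Apply \eqref{eq:avg} and sum over $\alpha$.
\end{proof}

We now iterate this estimate and express the result by blocks.

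\begin{lemma}\label{lem:iter}
There is $C_1=C_1(n,d)$ with the following property. For every integer $M\ge0$, there are $J\le2^\nu M^d$ fixed $\sigma_2$-NNs $\psi_j$ of width $d$ and depth $\delta$, and fixed linear combinations $c_j(g)$ of the means $\bar g_k$, such that every $g\in\WW^{n,p}(\Omega)$ satisfies
\begin{equation}\label{eq:rate}
\Big\|g-\sum_{j=1}^Jc_j(g)\psi_j\Big\|_{\WW^{s,p}}\le\frac{C_1}{(M+1)^r}\,\|g\|_{\WW^{n,p}} .
\end{equation}
\end{lemma}

\begin{proof}
Take $C_1=\max\{2C_0,q+1\}^n$. If $M\le q$, the empty sum works, and we set $T=0$. Otherwise let $T$ be given by \eqref{eq:T}. Lemma~\ref{lem:one}, used with $j=s,\dots,n-1$, gives
\[
\|g-Tg\|_{\WW^{s,p}}=\|(I-A)^rg\|_{\WW^{s,p}}\le(C_0/M)^r\|g\|_{\WW^{n,p}}\le C_1(M+1)^{-r}\|g\|_{\WW^{n,p}} .
\]
It remains to write $Tg$ in the required form.

By \eqref{eq:B}, each factor $B_q(k_i+1-Kx_i)$ in \eqref{eq:A} is a linear combination of the functions $(l_i-Kx_i)_+^q$ with integers $l_i\le M$. Those with $l_i\le0$ vanish on $\Omega$. So the range of $A$, and hence that of $T$, lies in the span of the $M^d$ products
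\[
w_1\cdots w_d,\qquad w_i=(l_i-Kx_i)_+^q,\qquad l\in\{1,\dots,M\}^d .
\]
Put $w_i=1$ for $d<i\le\nu$. The polarization identity reads
\[
\nu!\,w_1\cdots w_\nu=\sum_{E\subseteq\{1,\dots,\nu\}}(-1)^{\nu-|E|}\Big(\sum_{i\in E}w_i\Big)^\nu .
\]
It holds because the alternating sum cancels every monomial that omits a variable. Let the $\psi_j$ be the functions $(\sum_{i\in E}w_i)^\nu$, indexed by the $2^\nu M^d$ pairs $(E,l)$. Each is computed with the activation $z_+^2$ alone. First, $\log_2q$ layers of $d$ neurons produce $w_1,\dots,w_d$. Then $\log_2\nu$ layers of one neuron raise the nonnegative sum to the power $\nu$.

Finally, $Ag=A\sum_k\bar g_k\one_{Q_k}$, so \eqref{eq:T} gives $Tg=\sum_k\bar g_k\,T\one_{Q_k}$. Fixing one expansion of each $T\one_{Q_k}$ in the $\psi_j$ defines the coefficients $c_j(g)$.
\end{proof}

\subsection{Main Theorems}

The proof of Theorem~\ref{thm:relu} needs only Lemma~\ref{lem:pack}. As in \cite{Y18,NED}, the approximant is piecewise linear on the standard triangulation of a grid. We write it as an average, in the manner of the Lov\'asz extension \cite{Lo}, and compute it by running minima, as in \cite{HS}.

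\begin{proof}[Proof of Theorem~\ref{thm:relu}]
In this proof let $K=M-1$. Put $e=(1,\dots,1)$ and
\[
\Phi(x,t)=\int_0^1f\Big(\frac{\lfloor Kx+ue\rfloor}{M},t\Big)\,du,
\]
with the floor taken coordinatewise. For $x\in\overline\Omega$ and $0\le u<1$, the point $k=\lfloor Kx+ue\rfloor$ lies in $\{0,\dots,M-1\}^d$ and satisfies $\|k/M-x\|_\infty\le2/M$. The error is therefore at most $\omega_{f(\cdot,t)}(2d/M)\le2d\,\omega_{f(\cdot,t)}(1/M)$.

The indicators of the boxes $\{k:k_i<l_i\text{ for all }i\}$, $l\in\{1,\dots,M\}^d$, form a basis of the functions on $\{0,\dots,M-1\}^d$. Expand $k\mapsto f(k/M,t)$ in this basis. The point $\lfloor Kx+ue\rfloor$ lies in box $l$ exactly when $u<\mu_l(x):=\min_i(l_i-Kx_i)$. The corresponding indicator thus has integral
\[
(\mu_l)_+-(\mu_l-1)_+=(\mu_l)_+-(\mu_{l-e})_+ ,
\]
and the last term vanishes if some $l_i=1$. Hence $\Phi=\sum_{l\in\{1,\dots,M\}^d}c_l(t)(\mu_l)_+$. Each $c_l$ is a fixed linear combination of the values $f(k/M,t)$, so it is $C^m$.

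Put $z_i=l_i-Kx_i$, $h_0=0$, and $h_i=(z_{i+1}-z_i+h_{i-1})_+$ for $1\le i<d$. By induction, $z_i-h_{i-1}=\min\{z_1,\dots,z_i\}$. So $(\mu_l)_+=(z_d-h_{d-1})_+$ is a ReLU block of width $1$ and depth $d$. Apply Lemma~\ref{lem:pack} with $a=N-d-2$ and $b=\lfloor L/d\rfloor$, for which $M^d\le ab$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:iter} to $g=f(\cdot,t)$ with $M$ independent of $t$, and realize the sum by Lemma~\ref{lem:pack}. An empty sum is the zero network. The parameters are affine functions of the cell means of $f(\cdot,t)$, so they belong to $C^m(\Omega_t)$. Only the choice of $M$ remains.

\textbf{Proof of Part (i).} Take $M=\lfloor(C_1F/\varepsilon)^{1/r}\rfloor$. By \eqref{eq:rate}, the error is at most $\varepsilon$ whenever $\|f(\cdot,t)\|_{\WW^{n,p}}\le F$. With $a=2^\nu M^d$ and $b=1$, the depth is $\delta$ and the width is at most $d+2+d\,2^\nu(C_1F/\varepsilon)^{d/r}$.

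\textbf{Proof of Part (ii).} Take
\[
a=\lfloor(N-d-2)/d\rfloor\ge1,\qquad b=\lfloor L/\delta\rfloor\ge1,\qquad M=\lfloor(2^{-\nu}ab)^{1/d}\rfloor .
\]
Then $2^\nu M^d\le ab$, so the network has width $N$ and depth $L$. Moreover, $N\le5da$ and $L\le2\delta b$, so
\[
(M+1)^d>2^{-\nu}ab\ge\frac{NL}{10\,d\,\delta\,2^\nu}.
\]
Insert this in \eqref{eq:rate}. Both parts hold with $C=(10\,d\,\delta\,2^\nu)^{n/d}C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Once we specify which neurons have positive input, the output of $\Phi$ is a polynomial of degree at most $2^L$. Hence $\Omega$ is covered by finitely many sets $\{\Phi=P\}$, where $P$ is a polynomial of degree less than $s$. The weak gradient of a function in $\WW^{1,1}(\Omega)$ vanishes almost everywhere on the zero set of that function \cite[Lemma 7.7]{GT}. Applying this successively to $\Phi-P,\ D_1(\Phi-P),\ \dots,\ D_1^{s-1}(\Phi-P)$ gives $D_1^s\Phi=D_1^sP=0$ almost everywhere on $\{\Phi=P\}$. Thus $D_1^s(f-\Phi)=1$ almost everywhere in $\Omega$.
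\end{proof}

\end{document}
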